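\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bz}{\bm{z}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TopSum}{TopSum}

\title{A Short Proof of Exact Proximal Evaluation\\ for Certifying Optimal $k$-Sparse GLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the proximal step in the method of Liu, Shafiee, and Lodi for certifying optimal sparse generalized linear models (GLMs). Their main theorem states that a pool-adjacent-violators algorithm (PAVA) computes the proximal operator of the conjugate perspective regularizer exactly in $\calO(p\log p)$ time. The existing proof reduces the problem to generalized isotonic regression and then invokes the correctness theory of PAVA. We give a self-contained proof that needs neither step. A single chain of inequalities shows that pooling preserves a two-sided bound on every coordinate. At termination, this bound supplies relaxed indicator variables that certify optimality. The argument covers every input and every order of merging.
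\end{abstract}

\section{Introduction}

Sparse generalized linear models (GLMs) predict from a small number of features, which makes them easy to inspect. Given data $\bm X\in\R^{n\times p}$ and $\bm y\in\R^n$, a smooth convex loss $f$, and parameters $\lambda_2,M>0$, the best model with at most $k$ features solves
\begin{equation}\label{eq:glm}
\min_{\bbeta\in\R^p}\left\{ f(\bm X\bbeta,\bm y)+\lambda_2\|\bbeta\|_2^2 \;:\; \|\bbeta\|_\infty\le M,\ \|\bbeta\|_0\le k\right\}.
\end{equation}
Certifying a solution by branch-and-bound (BnB) requires many lower bounds. \citet{liu2025} obtain them by running the accelerated proximal gradient method FISTA on the perspective relaxation of~\eqref{eq:glm}. Every iteration calls the proximal operator of $g^*$, the conjugate of an implicitly defined regularizer $g$. Their main result \citep[Theorem~3.2]{liu2025} is that a pool-adjacent-violators algorithm (PAVA) evaluates this operator exactly in log-linear time.

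After computing $g^*$, their proof of exactness has two stages. First, two exchange arguments show that the minimizer inherits the signs and the ordering of the input, which leads to a generalized isotonic regression problem. Second, two structural properties of such problems, quoted from \citet{best2000} and \citet{ahuja2001}, show that PAVA solves it.

We replace both stages with a direct check of the output. The function $g^*$ is a maximum of smooth separable functions, indexed by weights $\bz\in[0,1]^p$ with sum at most $k$. Given the output of PAVA, we choose each weight $z_j$ to make the $j$th coordinate stationary. The equations that define the block values then give the right sum on each block. All that remains is to show $0\le z_j\le1$, and this follows from the one-line induction step~\eqref{eq:chain}. Complete proofs appear in Appendix~\ref{app:proofs}.

\subsection{Contributions}

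The algorithm and the theorem are due to \citet{liu2025}. Our contribution is the proof.
\begin{itemize}[label=$\diamond$,leftmargin=*]
\item We identify a coordinatewise invariant of the algorithm that holds for any order of merging.
\item We turn this invariant into an optimality certificate and so prove the full theorem from the definition of $g$. No exchange argument, order-constrained problem, or general result on PAVA is used. The only optimality condition is that a differentiable convex function is minimized where its gradient vanishes.
\end{itemize}

\subsection{Related Works}

\paragraph{Certifying Sparse GLMs.}
The closest work is \citet{liu2025}. \citet{liu2026a} extend the method to all BnB nodes, again treating the proximal step as generalized isotonic regression. \citet{liu2026b} streamline the implementation of PAVA by growing a block outward from positions $k$ and $k+1$. They also recover optimal relaxed indicators from a coefficient vector by a threshold formula, in order to round and branch. We use relaxed indicators to prove that PAVA is correct.

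\paragraph{Isotonic Reductions.}
Reducing a proximal problem to an order-constrained one is a standard technique. It appears for the sorted $\ell_1$ norm \citep{bogdan2015}, the $k$-support norm \citep{eriksson2015}, top-$k$ sums of even convex functions \citep{sander2023}, and sorted nonconvex penalties \citep{gagneux2025}. The framework of \citet{sander2023} includes the Huber loss and a general form of the conjugacy in Lemma~\ref{lem:conjugate}. It too relies on \citet{best2000} for the correctness of pooling.

\paragraph{Analysis of PAVA.}
PAVA goes back to \citet{ayer1955}. For separable convex objectives, \citet{best2000} prove correctness by verifying the KKT conditions, which constrain every partial sum of derivatives within a block. Our invariant concerns one coordinate at a time. We borrow, and prove again, two classical observations: a pooled value lies between the two values it replaces \citep[see][]{robertson1988}, and storing block sums gives a linear-time implementation \citep{best1990,busing2022}.

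\paragraph{Variational Weights.}
For $M=\infty$, the function $g$ is half the squared $k$-support norm of \citet{argyriou2012}. In that case, \citet{mcdonald2016} and \citet{beck2022} compute its proximal operator through the optimal weights $\bz$, which they locate by a scalar root search. The idea of describing the proximal point by such weights comes from this line of work. Here no search needs to be analyzed, because the weights can be read off the output of PAVA.

\section{Problem Formulation}

Write $[p]=\{1,\dots,p\}$, and fix $k\in[p]$ and $M>0$. The relaxed indicator variables range over
\[
\calZ=\{\bz\in[0,1]^p:\bm 1^\top\bz\le k\}.
\]
The perspective relaxation of~\eqref{eq:glm} minimizes $f(\bm X\bbeta,\bm y)+2\lambda_2\, g(\bbeta)$, where
\begin{equation}\label{eq:g}
g(\bbeta)=\inf\Big\{\frac12\sum_{j\in[p]}\beta_j^2/z_j \;:\; \bz\in\calZ,\ |\beta_j|\le Mz_j\ \ \forall j\in[p]\Big\},
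\end{equation}
with $0/0=0$ and $\inf\emptyset=+\infty$. Let $g^*(\balpha)=\sup_{\bbeta}\{\balpha^\top\bbeta-g(\bbeta)\}$. Given $\rho>0$ and $\bmu\in\R^p$, the task is to compute
\begin{equation}\label{eq:prox}
\prox_{\rho g^*}(\bmu)=\argmin_{\balpha\in\R^p}Q(\balpha),
\qquad
Q(\balpha)=\frac12\|\balpha-\bmu\|_2^2+\rho\, g^*(\balpha).
\end{equation}
Since $Q$ is strictly convex, it has at most one minimizer. Running times count arithmetic operations and comparisons.

\section{Methodology}

We first write $g^*$ as a maximum over $\calZ$. We then state the algorithm and the main theorem, followed by the lemmas that prove it.

\subsection{Conjugate function $g^*$}

The Huber loss and its derivative are
\[
H_M(t)=\begin{cases}\frac12t^2 & \text{if } |t|\le M,\\ M|t|-\frac12M^2 & \text{if } |t|>M,\end{cases}
\qquad\quad
H_M'(t)=\sgn(t)\min\{|t|,M\}.
\]
The function $H_M$ is convex, even, nonnegative, and increasing in $|t|$. Let $\TopSum_k$ add up the $k$ largest of its arguments. The next formula is \citet[Lemma~3.1]{liu2025}. We include its short proof so that nothing is assumed from that paper.

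\begin{lemma}\label{lem:conjugate}
For every $\balpha\in\R^p$,
\[
g^*(\balpha)=\max_{\bz\in\calZ}\sum_{j\in[p]}z_jH_M(\alpha_j)=\TopSum_k\big(H_M(\alpha_1),\dots,H_M(\alpha_p)\big).
\]
\end{lemma}

\subsection{Proximal operator of $g^*$}

Permuting the coordinates does not change $g^*$, so we relabel them to have $|\mu_1|\ge\dots\ge|\mu_p|$. Set $a_j=|\mu_j|$, and set $e_j=1$ for $j\le k$ and $e_j=0$ for $j>k$. A \emph{block} is a nonempty set $B\subseteq[p]$ of consecutive indices, and its \emph{value} is
\[
v(B)=\argmin_{t\in\R}\ \sum_{j\in B}\Big[\frac12(t-a_j)^2+\rho e_jH_M(t)\Big].
\]
Equivalently, $v(B)$ is the zero of the continuous, strictly increasing function
\begin{equation}\label{eq:block}
D_B(t)=\sum_{j\in B}\big[t-a_j+\rho e_jH_M'(t)\big].
\end{equation}
Since $D_B(0)\le0$, we have $v(B)\ge0$. Algorithm~\ref{alg:pava} restates Algorithm~1 of \citet{liu2025}, whose weights $\rho_j$ are our $\rho e_j$.

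\begin{algorithm}[ht]
\caption{The PAVA of \citet{liu2025}}
\label{alg:pava}
\textbf{Input:} $\bmu\in\R^p$, $\rho>0$, $M>0$, and $k\in[p]$.
\begin{algorithmic}[1]
\STATE Sort the coordinates by nonincreasing $|\mu_j|$, breaking ties arbitrarily.
\STATE Start from the blocks $\{1\},\dots,\{p\}$.
\WHILE{some block $B$ and the block $C$ immediately after it satisfy $v(B)<v(C)$}
\STATE Replace $B$ and $C$ with $B\cup C$.
\ENDWHILE
\STATE Set $\hat\nu_j=v(B)$ for every block $B$ and every $j\in B$.
\STATE \textbf{return} $\hat{\balpha}=(\sgn(\mu_j)\hat\nu_j)_{j\in[p]}$, with the sorting undone.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\citealp[Theorem~3.2]{liu2025}}]\label{thm:main}
Let $\bmu\in\R^p$, $\rho>0$, $M>0$, and $k\in[p]$. Whatever the order of merging, the output of Algorithm~\ref{alg:pava} equals $\prox_{\rho g^*}(\bmu)$. The algorithm can be carried out in $\calO(p\log p)$ operations.
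\end{theorem}

The key to the proof is the following invariant, stated in terms of the increasing function
\[
\varphi(t)=t+\rho H_M'(t).
\]

\begin{lemma}\label{lem:invariant}
At every stage of Algorithm~\ref{alg:pava}, each current block $B$ satisfies
\begin{equation}\label{eq:invariant}
v(B)\le a_j\le\varphi(v(B))\qquad\forall j\in B.
\end{equation}
\end{lemma}

In other words, $a_j=v(B)+\rho z_jH_M'(v(B))$ for some $z_j\in[0,1]$. Pooling thus redistributes the weights $e_j$ within a block and never pushes one outside $[0,1]$. Once the block values are in order, the redistributed weights attain the maximum in Lemma~\ref{lem:conjugate}. They then define a smooth lower bound on $Q$ that is both tight and minimized at $\hat{\balpha}$, which is the usual saddle-point certificate.

\begin{lemma}\label{lem:exact}
The output $\hat{\balpha}$ of Algorithm~\ref{alg:pava} minimizes $Q$.
\end{lemma}

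For example, take $\bmu=(6,-4,3,1)$, $k=M=2$, and $\rho=1$. The initial values are $(4,2,3,1)$, and one merge gives $\hat{\bnu}=(4,\frac52,\frac52,1)$. The weights move from $(1,1,0,0)$ to $\bz=(1,\frac34,\frac14,0)$.

The running time follows from the standard count of merges.

\begin{lemma}\label{lem:time}
Lines 2--7 of Algorithm~\ref{alg:pava} can be carried out in $\calO(p)$ operations.
\end{lemma}

\subsection{Function value for FISTA with restart}

The certificate has a by-product, which is not needed for Theorem~\ref{thm:main}. After each call to Algorithm~\ref{alg:pava}, the method of \citet{liu2025} forms the iterate $(\bmu-\hat{\balpha})/\rho$. It then evaluates $g$ there by a separate majorization routine to decide whether to restart. This value is already available from $\hat{\bnu}$.

\begin{corollary}\label{cor:value}
The vector $\hat{\bbeta}=(\bmu-\hat{\balpha})/\rho$ satisfies $g(\hat{\bbeta})=\frac12\sum_{j=1}^k\min\{\hat\nu_j,M\}^2$.
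\end{corollary}

\section{Conclusion}

We have proved the main theorem of \citet{liu2025} without passing through isotonic regression. Two features of the problem make this possible: the input is sorted, and the admissible weights form a box cut by one budget constraint. Sortedness keeps the weights in the box, and the block equations preserve the budget.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:conjugate}}

\begin{proof}
The feasible pairs $(\bbeta,\bz)$ in~\eqref{eq:g} are exactly those with $\bz\in\calZ$ and $\beta_j=z_jb_j$ for some $b_j\in[-M,M]$. For such pairs $\beta_j^2/z_j=z_jb_j^2$, even if $z_j=0$. Hence
\begin{equation}\label{eq:conj}
g^*(\balpha)=\max_{\bz\in\calZ}\ \sum_{j\in[p]}z_j\max_{|b_j|\le M}\Big(\alpha_jb_j-\frac12b_j^2\Big).
\end{equation}
The inner maximum is attained at the point of $[-M,M]$ nearest to $\alpha_j$, namely $b_j=H_M'(\alpha_j)$, and equals $H_M(\alpha_j)\ge0$. The outer maximum is attained by giving weight one to the $k$ largest of these numbers and weight zero to the rest.
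\end{proof}

\subsection{Proof of Lemma~\ref{lem:invariant}}

\begin{proof}
For a singleton $B=\{j\}$, the equation $D_B(v(B))=0$ says that $a_j=v(B)$ if $e_j=0$, and $a_j=\varphi(v(B))$ if $e_j=1$. As $t\le\varphi(t)$ for $t\ge0$, the bounds~\eqref{eq:invariant} hold initially.

Suppose that $B$ and the next block $C$ satisfy~\eqref{eq:invariant} and are merged, with $v(B)\le v(C)$. The function $D_{B\cup C}=D_B+D_C$ is nonpositive at $v(B)$ and nonnegative at $v(C)$, so its zero $w=v(B\cup C)$ lies in $[v(B),v(C)]$. For all $i\in B$ and $j\in C$, sortedness and the monotonicity of $\varphi$ now give
\begin{equation}\label{eq:chain}
w\ \le\ v(C)\ \le\ a_j\ \le\ a_i\ \le\ \varphi(v(B))\ \le\ \varphi(w).
\end{equation}
Thus $B\cup C$ satisfies~\eqref{eq:invariant}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exact}}

\begin{proof}
By Lemma~\ref{lem:invariant}, there is $\bz\in[0,1]^p$ with
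\begin{equation}\label{eq:weights}
a_j=\hat\nu_j+\rho z_jH_M'(\hat\nu_j)\qquad\forall j\in[p].
\end{equation}
If $\hat\nu_j=0$, then any $z_j$ works, and we take $z_j=e_j$. For a final block $B$, substituting~\eqref{eq:weights} into $D_B(v(B))=0$ gives $H_M'(v(B))\sum_{j\in B}(e_j-z_j)=0$. Therefore
\begin{equation}\label{eq:mass}
\sum_{j\in B}z_j=\sum_{j\in B}e_j,
\end{equation}
by division if $v(B)>0$ and by our choice if $v(B)=0$. Summing over the blocks shows that $\bz\in\calZ$. By Lemma~\ref{lem:conjugate}, the differentiable convex function
\[
Q_{\bz}(\balpha)=\frac12\|\balpha-\bmu\|_2^2+\rho\sum_{j\in[p]}z_jH_M(\alpha_j)
\]
is then a lower bound on $Q$.

\begin{itemize}[label=$\diamond$,leftmargin=*]
\item \textbf{The bound is minimized at $\hat{\balpha}$.} Since $H_M'$ is odd, multiplying~\eqref{eq:weights} by $\sgn(\mu_j)$ gives $\mu_j=\hat\alpha_j+\rho z_jH_M'(\hat\alpha_j)$. That is, $\nabla Q_{\bz}(\hat{\balpha})=\bm 0$.

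\item \textbf{The bound is tight at $\hat{\balpha}$.} Since $0\le\hat\nu_j\le|\mu_j|$, we have $|\hat\alpha_j|=\hat\nu_j$. These numbers are constant on each block, and they are nonincreasing in $j$ because the loop has stopped. By~\eqref{eq:mass} and Lemma~\ref{lem:conjugate},
\[
\sum_{j\in[p]}z_jH_M(\hat\alpha_j)=\sum_{j=1}^kH_M(\hat\alpha_j)=g^*(\hat{\balpha}).
\]
\end{itemize}
Hence $Q(\balpha)\ge Q_{\bz}(\balpha)\ge Q_{\bz}(\hat{\balpha})=Q(\hat{\balpha})$ for every $\balpha\in\R^p$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:time}}

\begin{proof}
Let $\bar a$ and $\bar e$ be the averages of $a_j$ and $e_j$ over a block $B$. For $t\ge0$, the equation $D_B(t)=0$ reads $\min\{(1+\rho\bar e)t,\ t+\rho\bar eM\}=\bar a$, so
\[
v(B)=\max\Big\{\frac{\bar a}{1+\rho\bar e},\ \bar a-\rho\bar eM\Big\}.
\]
If each block stores its length and its sums of $a_j$ and $e_j$, then comparing or merging two blocks costs $\calO(1)$.

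Push $\{1\},\dots,\{p\}$ onto a stack in this order. After each push, merge the top two blocks for as long as they satisfy the test in line~3. This leaves the values nonincreasing from bottom to top, so no violation remains at the end. There are $p$ pushes, at most $p-1$ merges, and at most one failed test per push. Writing out the result and undoing the sorting also cost $\calO(p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Every merge reduces the number of blocks, so the algorithm stops. Its output is the unique minimizer in~\eqref{eq:prox} by Lemma~\ref{lem:exact}. Sorting costs $\calO(p\log p)$, and the remaining work costs $\calO(p)$ by Lemma~\ref{lem:time}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:value}}

\begin{proof}
Take $\bz$ from the proof of Lemma~\ref{lem:exact} and put $b_j=H_M'(\hat\alpha_j)$. Stationarity gives $\hat\beta_j=z_jb_j$, and tightness shows that $\bz$ and $\bm b$ attain the maxima in~\eqref{eq:conj} at $\hat{\balpha}$. So $\bz$ attains the infimum defining $g(\hat{\bbeta})$, since otherwise $\hat{\balpha}^\top\hat{\bbeta}-g(\hat{\bbeta})$ would exceed $g^*(\hat{\balpha})$. The numbers $|b_j|=\min\{\hat\nu_j,M\}$ are constant on each block, and~\eqref{eq:mass} yields $g(\hat{\bbeta})=\frac12\sum_{j\in[p]}z_jb_j^2=\frac12\sum_{j=1}^kb_j^2$.
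\end{proof}

\section{Additional Discussions}

\citet[Algorithm~4]{liu2025} schedule the merges by an up-and-down rule. It differs from the stack rule in the proof of Lemma~\ref{lem:time} in one respect. After the first merge of a pass, the top block absorbs the next singleton for as long as that singleton's value is at least its own, and only then looks backward. (This forward test is printed with the index $j$. We read it as $j+1$, in line with the comment that accompanies it.)

Our proof covers this schedule as well. The proof of Lemma~\ref{lem:invariant} assumes only $v(B)\le v(C)$, so merging blocks of equal value is harmless. Each pass still ends with a nonincreasing stack. There are at most $p$ passes, each with at most three failed tests, and at most $p-1$ merges in total. The cost after sorting is therefore again $\calO(p)$.

\end{document}
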